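# Lower Bounds for Multi-Token Traversal by Repeated Balls-into-Bins on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *repeated balls-into-bins* process, $m\ge n$ balls occupy $n\ge2$ bins, and in every round each non-empty bin forwards one ball. For uniform destinations and FIFO queues, Los and Sauerwald showed that the *traversal time*, the time until every ball has seen every bin, lies between $\Omega(m\log n)$ and $O(m\log m)$.

We study how far these bounds can be improved. We allow the balls to follow any irreducible reversible Markov chain, such as the random walk on a connected graph. Let $\pi_{\max}$ be its largest stationary probability, $t_{\rm hit}$ its maximum hitting time and $t_{\rm cov}$ its cover time. For the expected traversal time from a worst-case start, we obtain these bounds:

- Every queueing strategy needs $\Omega(m\pi_{\max}t_{\rm cov}+t_{\rm hit}\log m)$ rounds. A simple local strategy attains this up to an absolute constant, for every such chain and every $m\ge n$.
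- For $n\ge3$, FIFO and random-order queues need $\Omega(m\pi_{\max}t_{\rm hit}\log(m/n))$ rounds. We prove an upper bound of $O(m\pi_{\max}t_{\rm hit}\log m)$ for random order, and for FIFO if the chain is lazy or is the simple walk on a bounded-degree graph. The two bounds match for $m\ge n^{1+\varepsilon}$, for any fixed $\varepsilon>0$.
- For uniform destinations and FIFO with ties broken by label, the traversal time is $(1+o(1))(m+n)\ln(mn)$ if $m=o(n\log n)$, but $(1+o(1))\,m\log_2(mn)$ if $m=\omega(n\log n)$.

## 1 Introduction

Balls-into-bins processes model the randomized assignment of $m$ jobs to $n$ servers. Usually each ball is placed once, and the quantity of interest is the maximum load. In the *repeated balls-into-bins (RBB)* process of Becchetti, Clementi, Natale, Pasquale and Posta [2], the balls never settle. In each round, every non-empty bin forwards one of its balls to a uniformly random bin, so the balls perform random walks that delay one another. A main motivation is *multi-token traversal*: each of $m$ tokens must pass through every node of a network whose nodes handle one token per round.

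For $m=n$ and FIFO queues, Becchetti et al. [2] bounded the traversal time by $O(n\log^2n)$ with high probability. Los and Sauerwald [10] showed for all $m\ge n$ that $28m\log m$ rounds suffice with high probability, and that a fixed ball needs $\frac1{16}m\log n$ rounds with probability $1-o(1)$. One could still hope for a smaller constant, for $\log n$ in place of $\log m$, or for a faster queueing strategy. Both papers also ask what happens on general graphs. There, the only bound for arbitrarily long runs that we know of is a load of $O(\sqrt t)$ after $t$ rounds on regular graphs [3].

**Our Results.** We let the balls follow an irreducible reversible Markov chain, and we consider the expected traversal time of $m\ge n$ balls from a worst-case start.

The best achievable traversal time is
$$\Theta(m\pi_{\max}t_{\rm cov}+t_{\rm hit}\log m).$$
The lower bound holds even for strategies that know the future (Theorem 3.1). It is attained by serving unfinished balls first, in random order (Theorem 4.3).

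Our main lower bound shows that the two standard strategies can be slower. For $n\ge3$, both FIFO and random order need $\Omega(m\pi_{\max}t_{\rm hit}\log(m/n))$ rounds (Theorem 3.5). Conversely, $O(m\pi_{\max}t_{\rm hit}\log m)$ rounds suffice for random order, and for FIFO on lazy chains and on simple walks of bounded degree (Theorem 4.2). Together with Theorem 3.1, this determines the order whenever $m\ge n^{1+\varepsilon}$ or $t_{\rm cov}=\Omega(t_{\rm hit}\log n)$.

For the simple walk, $\pi_{\max}t_{\rm hit}$ has the order of the maximum degree times the largest effective resistance. The table lists the resulting orders. Entries marked $*$ assume $m\ge n^{1+\varepsilon}$.

| Graph | Best strategy | Random order; FIFO with lazy steps |
|---|---|---|
| Clique, regular expander, hypercube | $m\log n$ | $m\log m$ |
| Two-dimensional torus | $m\log^2n$ | $m\log n\log m$ |
| Cycle | $mn+n^2\log m$ | $mn\log m$ $(*)$ |
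| Star | $mn\log n$ | $mn\log m$ |
| Path with $n/2$ leaves at one end | $mn^2$ | $mn^2\log m$ $(*)$ |

For the original process we also find the leading constant (Theorem 5.5). Under FIFO with ties broken by label, the traversal time is asymptotic to $(m+n)\ln(mn)$ for $m=o(n\log n)$, and to $m\log_2(mn)$ for $m=\omega(n\log n)$. So under FIFO the factor $\log m$ in [10] cannot be replaced by $\log n$, whereas the lower bound in [10] has the right order for the best strategy. The change in the base of the logarithm is caused by the start: from a maximum load of $o(m)$, the first formula holds for all $m\ge n$.

**Intuition and Techniques.** Our main tool is a potential that sums the Green function of the chain over pairs of balls. Its drift obeys an exact identity for every strategy that does not look ahead. Roughly, each visit of a ball to the bin of largest stationary probability is paid for by $m$ weighted collisions with other balls. For the strategies in our upper bounds, a long wait causes many collisions. This limits the total waiting time without any bound on the maximum load.

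The main lower bound uses the identity in the other direction. A few balls avoid a remote bin for unusually many steps, and we show that one of them is also delayed as much as a typical ball. Summing the identity over all balls shows that the error terms are too small in total to affect all of these rare balls.

The base $2$ comes from a pile that holds almost all balls. Each passage through the pile takes about $m$ rounds. Between two passages, a ball sees a given bin with probability exactly $1/2$.

**Further Related Work.** Charging the delay of a ball to the other balls one at a time is the idea behind the traversal bound in [10], and our summed potential plays a role similar to the quadratic potential there. Coppersmith, Tetali and Winkler [6] used a hitting-time potential for two tokens whose moves are scheduled by an adversary.

The two terms in Theorem 3.1 are the familiar congestion and dilation bounds. Leighton, Maggs and Rao [8] match such bounds offline for paths without repeated edges. Bertsimas and Gamarnik [4] match the congestion asymptotically when many jobs share finitely many routes. Our routes revisit bins and are revealed one step at a time.

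The mixing time of the RBB loads was studied by Cancrini and Posta [5]. The slow dissolution of a pile is central to the work of Merle and Salez [11] on the asynchronous analogue. In work on multiple random walks [7, 12], the walks do not interact and only their union must cover the graph.

**Organization.** Section 2 defines the process and the Green function. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 treats uniform destinations, and Section 6 lists what remains open.

## 2 Notation and Definitions

There are $n\ge2$ bins and $m\ge n$ balls, labeled by $[n]$ and $[m]$. Let $P$ be an irreducible transition matrix on $[n]$ that is reversible with respect to the distribution $\pi$. It is *lazy* if $P(u,u)\ge1/2$ for all $u$. We write $H(u,w)$ for the expected hitting time of $w$ from $u$, and $t_{\rm hit}:=\max_{u,w}H(u,w)$. The expected cover time from the worst start is $t_{\rm cov}\ge t_{\rm hit}$.

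> **RBB process with transition matrix $P$**
>
> *Iteration:* In round $t=1,2,\ldots$, every non-empty bin $u$ selects one of its balls and sends it to a bin drawn independently from $P(u,\cdot)$.

Equivalently, every ball has its own independent walk, and the selection only decides when its steps are taken. A ball sent to its own bin counts as leaving and arriving again. The process of [2, 10] has *uniform destinations*, $P(u,w)=1/n$.

After round $t$, ball $a$ is in bin $W_a^t$ and the load vector is $x^t$. The history, including the order of the queues, is $\mathfrak F^t$. We consider three *strategies* for the selection:

- **FIFO** selects the ball that arrived first. Ties are broken on arrival, by an arbitrary rule unless stated otherwise.
- **Random** selects a uniformly random ball of the bin.
- **Unfinished-First** selects uniformly among the balls of the bin that have not yet seen all bins. If there are none, it selects arbitrarily.

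Except in Theorem 3.1, selection and tie-breaking do not depend on future steps of the walks.

The *traversal time* $\mathcal T$ is the first round by which every ball has been in every bin. For a strategy $\mathcal S$, let $t_{\rm trav}(\mathcal S)$ be the maximum of $\mathbf E[\mathcal T]$ over all initial configurations. In Sections 3 and 4, all hidden constants are absolute.

Fix a bin $o$ with $\pi(o)=\pi_{\max}$, and let $r(u):=\pi_{\max}/\pi(u)\ge1$. An *excursion* is a piece of a walk from $o$ to its next return to $o$. Define
$$G(u,w):=r(w)\cdot\mathbf E_u[\text{number of visits to }w\text{ strictly before hitting }o],\qquad L:=\max_wG(w,w),$$
where time $0$ counts as a visit. The following facts about a single walk $(X_j)_{j\ge0}$ are proved in Appendix A.

**Lemma 2.1.**

(a) *$G$ is symmetric, $G(o,\cdot)=0$ and $0\le G\le L$. For all bins $u,w$,*
$$\sum_{u'}P(u,u')G(u',w)-G(u,w)=\mathbf 1_{u=o}-r(u)\mathbf 1_{u=w}.$$

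(b) *We have $\frac12\pi_{\max}t_{\rm hit}\le L\le2\pi_{\max}t_{\rm hit}$. Some bin $v\ne o$ is visited by an excursion with probability exactly $1/L$. If $n\ge3$, then $L\ge4/3$.*

(c) *Let $\sigma$ be a stopping time with finite mean, and let $N:=|\{j<\sigma:X_j=o\}|$. Then*
$$\mathbf E[N]=\pi_{\max}\cdot\mathbf E[\sigma+H(X_\sigma,o)-H(X_0,o)].$$

(d) *If $t_{\rm hit}\ge4$, there are bins $u,w$ such that, for every integer $t\ge0$, the walk from $u$ avoids $w$ for $t$ steps with probability at least $e^{-4t/t_{\rm hit}}$.*

## 3 Lower Bounds on the Traversal Time

We begin with a bound for all strategies. The rest of the section proves the additional bound for FIFO and Random.

### 3.1 Arbitrary Queueing Strategies

**Theorem 3.1.** *For every irreducible reversible $P$, all $m\ge n\ge2$ and every strategy $\mathcal S$, even one that knows all walks in advance,*
$$t_{\rm trav}(\mathcal S)=\Omega(m\pi_{\max}t_{\rm cov}+t_{\rm hit}\log m).$$

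*Proof.* Start all balls in $o$. For one walk, let $C$ be its cover time and $\sigma$ its first return to $o$ after $C$. Then $\mathbf E[\sigma]\ge\mathbf E[C]$, and $\mathbf E[\sigma]\ge H(w,o)$ for all $w$. Hence
$$t_{\rm cov}\le\max_wH(w,o)+\mathbf E[C]\le2\,\mathbf E[\sigma].$$
The walk does not leave $o$ between $C$ and $\sigma$. By Lemma 2.1(c), it therefore leaves $o$ an expected $\pi_{\max}\mathbf E[\sigma]$ times before it has covered all bins. Since $o$ forwards at most one ball per round, $\mathbf E[\mathcal T]\ge m\pi_{\max}t_{\rm cov}/2$.

For the second term, suppose first that $t_{\rm hit}\ge4$, and start all balls in the bin $u$ of Lemma 2.1(d). Each walk avoids $w$ for $\lfloor\frac14t_{\rm hit}\ln m\rfloor$ steps with probability at least $1/m$. So $\mathcal T\ge\frac14t_{\rm hit}\ln m$ with probability at least $1-1/e$. If $t_{\rm hit}<4$, starting all balls in one bin gives $\mathcal T\ge m\ge\frac14t_{\rm hit}\ln m$. ∎

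### 3.2 Pair Potential and Collisions

We define the *pair potential* of ball $a$ and its sum over all balls by
$$\Psi_a^t:=\sum_{j\ne a}G(W_a^t,W_j^t),\qquad\Psi^t:=\sum_a\Psi_a^t.$$
Let $w=W_a^{t-1}$. The *cost* of $a$ in round $t$ counts its collisions with other balls:
$$c_a^t:=\begin{cases}1&\text{if }a\text{ waits in round }t,\\ |\{j\ne a:W_j^t=w\}|&\text{if }a\text{ leaves }w\text{ in round }t.\end{cases}$$
We also set $z_a^t:=(r(w)-1)\,c_a^t\ge0$.

**Lemma 3.2.** *Consider any strategy, any number $m\ge1$ of balls and any round $t$. Conditional on $\mathfrak F^{t-1}$ and on the balls selected in round $t$,*
$$\mathbf E\big[\Psi_a^t-\Psi_a^{t-1}+c_a^t+z_a^t\big]=\mathbf 1_{\{\text{a ball other than }a\text{ leaves }o\}}+(m-1)\,\mathbf 1_{\{a\text{ leaves }o\}}.$$

*Proof.* Let $w=W_a^{t-1}$, and first move the selected balls other than $a$. By Lemma 2.1(a), a ball leaving $u$ changes $\Psi_a$ by $\mathbf 1_{u=o}-r(w)\mathbf 1_{u=w}$ in expectation. Another ball leaves $w$ exactly when $a$ waits. So the expected change is
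$$\mathbf 1_{\{\text{a ball other than }a\text{ leaves }o\}}-r(w)\mathbf 1_{\{a\text{ waits}\}}.$$
If $a$ is selected, move it last. Given the new positions of the others, the expected change is
$$\sum_{j\ne a}\big(\mathbf 1_{w=o}-r(w)\mathbf 1_{W_j^t=w}\big)=(m-1)\mathbf 1_{w=o}-r(w)c_a^t.$$
The claim follows since $r(w)c_a^t=c_a^t+z_a^t$. ∎

When we sum over all balls, the terms of order $m$ cancel.

**Lemma 3.3.** *Suppose that all balls start in $o$. For any strategy, any fixed $T$ and any stopping time $\tau\le T$,*
$$\mathbf E\Big[\Psi^\tau+\sum_{t\le\tau}\sum_az_a^t\Big]\le2nT.$$

*Proof.* Summed over $a$, the right-hand side in Lemma 3.2 is at most $2(m-1)$. In a bin with $x\ge1$ balls, $x-1$ balls wait, and the selected ball has cost at least $x-1$. Thus $\sum_ac_a^t\ge2(m-n)$. It follows that $\Psi^t+\sum_{s\le t}\sum_az_a^s-2nt$ is a supermartingale, and it starts at $0$. ∎

### 3.3 Upper Bounding the Cost of a Ball

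Next we show that under FIFO and Random, a ball incurs only constant cost per round, apart from errors that total $O(n)$ per round over all balls. For FIFO this needs care, because bins of small stationary probability may deliver balls in bursts.

**Lemma 3.4.** *Consider FIFO or Random with all balls starting in $o$. There are random variables $b_a^t\ge0$ with the following two properties.*

(i) *For every $T$, $\ \mathbf E\big[\sum_{t\le T}\sum_ab_a^t\big]\le12nT$.*

(ii) *Let $s\ge1$ be a stopping time at which $a$ arrives in a bin, and let $\mathcal E\in\mathfrak F^s$. Let $J=(s,\tau]$, where $\tau\ge s$ is a stopping time with $\tau-s$ bounded. Then*
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{t\in J}c_a^t\Big]\le\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{t\in J}(3+z_a^t+b_a^t)\Big].$$

*Proof.* In both cases we use that $\mathcal E\cap\{t\in J\}\in\mathfrak F^{t-1}$.

**Case 1 [Random].** If $a$ leaves a bin in round $t$, let $b_a^t$ be the number of other balls that arrive in this bin in round $t$. Otherwise let $b_a^t=0$. Then $\sum_ab_a^t\le n$, which gives (i).

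If the bin of $a$ holds $x$ balls, then $c_a^t-b_a^t$ equals $x-1$ with probability $1/x$, and equals $1$ otherwise. Its conditional expectation is at most $2$, which gives (ii).

**Case 2 [FIFO].** Call a bin $u$ *high* if $r(u)\le2$, and *low* otherwise. A *trip* of a ball starts in a round in which it leaves a high bin. It ends in the round, possibly the same one, in which the ball next arrives in a high bin, called the *target* of the trip. Two distinct trips *conflict* if they share a round and have the same target.

If $a$ leaves a high bin in round $t$, let $b_a^t$ be the number of trips in conflict with the trip that brought $a$ there. In all other cases, including the first departure of $a$, let $b_a^t=0$.

Let $Q$ be the transition matrix of the walk observed only in high bins. For every high bin $w$,
$$\sum_{u\text{ high}}Q(u,w)\le\frac2{\pi_{\max}}\sum_{u\text{ high}}\pi(u)Q(u,w)=\frac{2\pi(w)}{\pi_{\max}}\le2.\tag{3.1}$$
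So, given $\mathfrak F^{t-1}$, the expected number of trips that start in round $t$ and have target $w$ is at most $2$.

For (i), charge each conflicting pair to the round $t$ in which its later trip starts. Both trips are in progress in that round. At most $n+\sum_az_a^t$ trips are in progress in round $t$, since at most $n$ balls move and a ball waiting in a low bin has $z_a^t\ge1$. These trips belong to different balls, so their targets are independent given $\mathfrak F^{t-1}$. By (3.1) and Lemma 3.3, the expected number of pairs charged to rounds $t\le T$ is at most $2(nT+2nT)$. Only these pairs contribute to $\sum_{t\le T}\sum_ab_a^t$, and each contributes at most twice. This proves (i).

For (ii), a waiting round has cost $1$, and a departure from a low bin has $c_a^t\le z_a^t$. Now suppose that $a$ leaves a high bin $w$ in round $t\in J$. It arrived there in some round $s'\ge s$. By FIFO, every other ball that is in $w$ after round $t$ arrived in a round of $[s',t]$. The trip of that ball either contains round $s'$, and is then counted by $b_a^t$, or starts in a round of $(s',t]\subseteq J$, at whose beginning $a$ is in $w$.

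Let $U^t$ be the number of trips that start in round $t$ and have target $W_a^{t-1}$. We have shown that
$$\sum_{t\in J}c_a^t\le\sum_{t\in J}(1+z_a^t+b_a^t+U^t).$$
Finally, $\mathbf E[U^t\mid\mathfrak F^{t-1}]\le2$ by (3.1). ∎

### 3.4 Completing the Lower Bound for FIFO and Random

**Theorem 3.5.** *For every irreducible reversible $P$, all $m\ge n\ge3$ and $\mathcal S\in\{\mathrm{FIFO},\mathrm{Random}\}$,*
$$t_{\rm trav}(\mathcal S)=\Omega\big(m\pi_{\max}t_{\rm hit}\log(m/n)\big).$$

*Proof.* Let $k:=\lfloor\log_{64}(m/n)\rfloor$. For $k\le3$ the claim follows from Theorem 3.1, so assume $k\ge4$. Start all balls in $o$, take $v$ from Lemma 2.1(b), and set
$$\ell:=\lfloor L\rfloor,\qquad D:=\Big\lfloor\frac{(m-1)\ell}{2000}\Big\rfloor,\qquad T:=\frac{kD}2.$$
By Lemma 2.1(b), $T$ has the claimed order. We show that $\Pr[\mathcal T>T]\ge3/4$.

**Step 1 [Balls that avoid $v$].** Let $s_{a,i}$ be the round in which ball $a$ completes its $(i\ell)$-th excursion, with $s_{a,0}=0$. We call $(s_{a,i-1},s_{a,i}]$ the $i$-th *phase* of $a$. A phase avoids $v$ with probability
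$$q:=(1-1/L)^\ell\ge(1-1/L)^L\ge4^{-4/3}>1/8,$$
using $L\ge4/3$. Let $S$ be the set of balls whose first $k$ phases avoid $v$. This set depends only on the walks, so $|S|$ is binomial with mean
$$\mu:=mq^k\ge n\,8^k\ge n(16+2k).\tag{3.2}$$
For $2\le i\le k$, call phase $i$ of ball $a$ *fast* if $s_{a,i-1}\le T$ and $s_{a,i}-s_{a,i-1}\le D$.

**Step 2 [One phase].** Fix $a$ and $2\le i\le k$, and write $s=s_{a,i-1}$. Let $\mathcal E\in\mathfrak F^s$ be the event that $s\le T$ and the first $i-1$ phases of $a$ avoid $v$. Then $\Pr[\mathcal E]\le q^{i-1}$. For integers $D<d\le2D$, let $\tau_d:=\min\{s_{a,i},s+d\}$, and let $J:=(s,\tau_{2D}]$.

If the phase is fast, then $a$ leaves $o$ exactly $\ell$ times in $(s,\tau_d]$. Also $\Psi_a^s=0$, because $a$ is in $o$. Summing Lemma 3.2 over $(s,\tau_d]$ therefore gives
$$(m-1)\ell\cdot\Pr[\mathcal E\cap\{\text{fast}\}]\le\mathbf E\Big[\mathbf 1_{\mathcal E}\Big(\Psi_a^{\tau_d}+\sum_{t\in J}(c_a^t+z_a^t)\Big)\Big].$$
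We average over the $D$ values of $d$. If $\tau_d=s_{a,i}$, then $\Psi_a^{\tau_d}=0$, and the remaining $\tau_d$ are distinct rounds of $J$. Lemma 3.4(ii) and $|J|\le2D$ now yield
$$(m-1)\ell\cdot\Pr[\mathcal E\cap\{\text{fast}\}]\le6Dq^{i-1}+\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{t\in J}e_a^t\Big],\tag{3.3}$$
where $e_a^t:=2z_a^t+b_a^t+\Psi_a^t/D$.

**Step 3 [All phases].** For a fixed ball, the intervals $J$ of different phases are disjoint. On $\mathcal E$, the interval $J$ ends by round $T+2D\le kD$. So the last terms of (3.3), summed over $a$ and $i$, are at most
$$\mathbf E\Big[\sum_{t\le kD}\sum_ae_a^t\Big]\le4nkD+12nkD+kD\cdot\frac{2nkD}{D}=nkD(16+2k)\le kD\mu.$$
Here we used Lemma 3.3, Lemma 3.4(i) and (3.2).

The event $\mathcal E\cap\{\text{fast}\}$ is determined by the end of phase $i$. By the strong Markov property,
$$\Pr[a\in S\text{ and phase }i\text{ is fast}]\le q^{k-i}\Pr[\mathcal E\cap\{\text{fast}\}].$$
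Let $F$ be the total number of fast phases of balls in $S$. Summing over $a$ and $i$,
$$\mathbf E[F]\le\frac{6Dk\,mq^{k-1}+kD\mu}{(m-1)\ell}\le\frac{49}{2000}\,k\mu.$$
Markov's inequality gives $\Pr[F\ge k\mu/8]<1/5$. Chebyshev's inequality gives $\Pr[|S|<\mu/2]\le4/\mu<1/20$. So with probability at least $3/4$, some ball $a\in S$ has fewer than $k/4$ fast phases.

If this ball had $s_{a,k}\le T$, then at least $k-1-k/4\ge k/2$ of its first $k$ phases would last more than $D$ rounds each. This contradicts $T=kD/2$. Hence $s_{a,k}>T$, and $a$ has not seen $v$ by round $T$. ∎

## 4 Upper Bounds on the Traversal Time

We now bound the traversal time from above, using the same potential. For FIFO we need the parameter
$$\gamma:=\min_wP^2(w,w).$$
Lazy chains have $\gamma\ge1/4$. The simple walk on a graph of maximum degree $\Delta$ has $\gamma\ge1/\Delta$.

### 4.1 Progress of a Single Ball

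**Lemma 4.1.** *Consider any initial configuration of at most $M$ balls. Let $\sigma$ be a stopping time for the walk of ball $a$, and let $\theta\ge\max\{\mathbf E[\sigma],t_{\rm hit}\}$. Let $\tau$ be the round in which $a$ takes its $\sigma$-th step.*

(i) *Under Random, $\mathbf E[\tau]\le(3+4M\pi_{\max})\theta$. This remains true if other balls are deleted between rounds, depending on the history.*

(ii) *Under FIFO, $\mathbf E[\tau]\le(3+4M\pi_{\max})\theta/\gamma$.*

*Proof.* Each stay in a bin has conditional mean at most $M$, so $\mathbf E[\tau]<\infty$. Let $B$ be the total cost of the $\sigma$ departures of $a$, and let $N$ be the number of them that are from $o$. Then $\sum_{t\le\tau}c_a^t=\tau-\sigma+B$. All increments in Lemma 3.2 are bounded, so optional stopping gives
$$\mathbf E[\tau-\sigma+B]\le\Psi_a^0+\mathbf E[\tau]+M\,\mathbf E[N].$$
Deletions preserve this inequality, as they can only decrease $\Psi_a$ and the number of balls. By Lemma 2.1, $\Psi_a^0\le2M\pi_{\max}\theta$ and $\mathbf E[N]\le2\pi_{\max}\theta$. Therefore
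$$\mathbf E[B]\le(1+4M\pi_{\max})\theta.\tag{4.1}$$

(i) If the bin of $a$ holds $x$ balls, then $a$ waits with probability $(x-1)/x$. With probability $1/x$ it leaves, at cost at least $x-1$. So $\mathbf E[\tau-\sigma]\le\mathbf E[B]$, and (4.1) gives the claim.

(ii) Condition on the history at the start of a stay in bin $w$ with $A$ balls ahead of $a$. The stay lasts $A+1$ rounds. In each of its first $A-1$ rounds, $w$ sends a ball to a bin $u$ drawn from $P(w,\cdot)$. In the following round $u$ is non-empty, so it sends some ball to $w$ with probability $P(u,w)$. That ball is queued behind $a$ and is still there when $a$ leaves. Hence the departure of $a$ has expected cost at least $\gamma(A-1)$. Summing over the stays gives $\mathbf E[\tau]\le2\,\mathbf E[\sigma]+\mathbf E[B]/\gamma$, and we apply (4.1). ∎

### 4.2 Traversal by All Balls

**Theorem 4.2.** *For every irreducible reversible $P$ and all $m\ge n\ge2$,*
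$$t_{\rm trav}(\mathrm{Random})=O(m\pi_{\max}t_{\rm hit}\log m),\qquad t_{\rm trav}(\mathrm{FIFO})=O(\gamma^{-1}m\pi_{\max}t_{\rm hit}\log m).$$

*Proof.* Note that $m\pi_{\max}\ge1$. Split time into blocks of $\lceil14m\pi_{\max}t_{\rm hit}/\gamma\rceil$ rounds, omitting $\gamma$ for Random. By Lemma 4.1 and Markov's inequality, a given ball sees a given bin within a block with probability at least $1/2$, whatever happened before. So the expected number of blocks needed is at most $\sum_{j\ge0}\min\{1,mn2^{-j}\}=O(\log m)$. ∎

**Theorem 4.3.** *For every irreducible reversible $P$ and all $m\ge n\ge2$,*
$$t_{\rm trav}(\text{Unfinished-First})=O(m\pi_{\max}t_{\rm cov}+t_{\rm hit}\log m).$$

*Proof.* Finished balls never delay unfinished ones. So the unfinished balls form an RBB process under Random with deletions, and Lemma 4.1(i) applies.

Suppose that at most $M\ge1/\pi_{\max}$ balls are unfinished. Each needs at most $t_{\rm cov}$ further steps in expectation, and hence at most $7M\pi_{\max}t_{\rm cov}$ rounds. After $\lceil28M\pi_{\max}t_{\rm cov}\rceil$ rounds, the expected number of unfinished balls is at most $M/4$. So it is at most $M/2$ with probability at least $1/2$, and halving $M$ takes $O(M\pi_{\max}t_{\rm cov})$ rounds in expectation. Summing over $M=m,m/2,\ldots$, at most $1/\pi_{\max}$ balls remain after an expected $O(m\pi_{\max}t_{\rm cov})$ rounds.

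From then on, any ball reaches any bin it has not yet seen within $7t_{\rm hit}$ rounds in expectation. The block argument of Theorem 4.2 bounds the remaining time by $O(t_{\rm hit}\log m)$. ∎

## 5 The Leading Constant for Uniform Destinations

In this section $P(u,w)=1/n$ and the strategy is FIFO, unless stated otherwise. Limits are taken as $m\to\infty$, with $n$ depending on $m$ and $2\le n\le m$.

### 5.1 An Exponential Supermartingale

**Lemma 5.1.** *Let $\lambda,h>0$ be such that every load vector $y$ of $m-1$ balls with maximum at most $h$ satisfies*
$$\sum_{u\in[n]}\big(e^{\lambda(1+y_u)}-1\big)\le1.\tag{5.1}$$
*Then, for every start and every $T\ge0$,*
$$\Pr[\mathcal T>T\text{ and no load exceeds }h\text{ up to round }T]\le mn\,e^{-\lambda(T-m)}.$$
*In particular, for every start and every $s\ge0$,*
$$\Pr\big[\mathcal T>m+(m+n)(\log_2(mn)+s)\big]\le2^{-s}.\tag{5.2}$$

*Proof.* Fix a ball $a$ and a bin $v$. Let $t_1<t_2<\cdots$ be the rounds in which $a$ moves, and let $d_1,d_2,\ldots$ be its destinations. Let $y^j$ be the load vector of the other balls after round $t_j$. Given $\mathfrak F^{t_j-1}$ and $y^j$, the bin $d_j$ is uniform. Moreover, $t_1\le m$ and $t_{j+1}-t_j\le1+y^j_{d_j}$.

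Condition (5.1) implies $\frac1n\sum_{u\ne v}e^{\lambda(1+y_u)}\le1$. Hence
$$Z_j:=e^{\lambda t_{j+1}}\prod_{i\le j}\mathbf 1_{\{d_i\ne v,\ \max y^i\le h\}}$$
is a non-negative supermartingale with $Z_0\le e^{\lambda m}$. If $a$ misses $v$ and no load exceeds $h$ up to round $T$, then $Z_j\ge e^{\lambda T}$ for some $j$. The maximal inequality and a union bound over $(a,v)$ give the first claim.

For (5.2), take $h=m$ and $\lambda=\frac{\ln2}{m+n}$, and let $\alpha:=\frac{m-1}{m+n}$. By convexity,
$$\sum_ue^{\lambda y_u}\le n-1+2^\alpha\le n+\alpha=(n+1)\Big(1-\frac1{m+n}\Big)\le(n+1)e^{-\lambda},$$
which is (5.1). ∎

### 5.2 Starting from a Single Pile

**Lemma 5.2.** *Suppose that all balls start in $o$. For any strategy and any $y>1$,*
$$\Pr\big[x_o^t\le m-y\text{ for some }t\le T\big]\le\frac{2nT}{y(y-1)}.$$

*Proof.* For uniform destinations, $G(u,w)=1+\mathbf 1_{u=w}$ for all $u,w\ne o$. So $\Psi^t\ge y(y-1)$ whenever at least $y$ balls are outside $o$. Apply Lemma 3.3 to the first such round, truncated at $T$. ∎

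In particular, under last-in-first-out queues the bottom ball of the pile waits $\Omega(m^2/n)$ rounds in expectation. So the bound $O(m\log m)$ does not extend to all strategies.

**Lemma 5.3.** *If $m=\omega(n\log n)$ and all balls start in $o$, then $\mathcal T\ge(1-o(1))\,m\log_2(mn)$ with probability $1-o(1)$.*

*Proof.* Fix $0<\varepsilon\le1/20$ and let $k:=\lfloor(1-\varepsilon)\log_2(mn)\rfloor$. An excursion avoids $j$ given bins other than $o$ with probability $1/(j+1)$. By Bonferroni's inequality, the first $k$ excursions of a ball miss some bin with probability at least
$$(n-1)2^{-k}-\binom{n-1}23^{-k}\ge(n-1)2^{-k}\Big(1-\frac n2\Big(\frac23\Big)^k\Big).$$
We have $(2/3)^k\le\frac32(mn)^{-0.55}$ and $n\le(mn)^{1/2}$. So for large $m$ this probability is at least $(mn)^\varepsilon/(4m)$. The walks are independent, so with probability $1-o(1)$ some ball is still unfinished after $k$ excursions.

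The assumption implies $nk/m\to0$. By Lemma 5.2, with probability $1-o(1)$, bin $o$ holds more than $(1-\varepsilon)m$ balls up to round $km$. In that case, every return to $o$ in this period is followed by a stay of at least $(1-\varepsilon)m$ rounds. The unfinished ball must leave $o$ again after each of its $k$ returns. Hence $\mathcal T\ge(1-\varepsilon)km$. ∎

### 5.3 Starting with Maximum Load $o(m)$

We say that ties are *broken by label* if, among balls arriving together, smaller labels are queued first.

**Lemma 5.4.** *Suppose that ties are broken by label and $h_0=o(m)$. Then $\mathcal T=(1+o(1))(m+n)\ln(mn)$ with probability $1-o(1)$, uniformly over all starts with maximum load at most $h_0$.*

*Proof.* Since $h_0\ge m/n$, we have $n\to\infty$. Fix $0<\varepsilon<1/10$, and let $T_0:=2(m+n)\ln(mn)$ and $h:=h_0+m^{2/3}=o(m)$.

**Step 1 [Loads].** Suppose that a bin exceeds load $h$ in round $t\le T_0$. Let $s$ be the last earlier time at which it was empty, or $s=0$ if there is none. Then it received at least $t-s+m^{2/3}-1$ balls in $(s,t]$. For fixed $s$ and $t$, its arrivals are dominated by $\mathrm{Bin}(n(t-s),1/n)$. By a Chernoff bound, this event has probability $e^{-\Omega(m^{1/3}/\log m)}$. By a union bound, with probability $1-o(1)$ no load exceeds $h$ up to round $T_0$.

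**Step 2 [Upper bound].** For $\lambda=\frac{1-\varepsilon}{m+n}$ and large $m$, the left-hand side of (5.1) is at most $\lambda(m+n)e^{\lambda(1+h)}\le1$. By Lemma 5.1 and Step 1, $\mathcal T\le(1+2\varepsilon)(m+n)\ln(mn)$ with probability $1-o(1)$.

**Step 3 [Lower bound].** Let $k:=\lfloor(1-\varepsilon)(n-1)\ln(mn)\rfloor$. For a ball $a>(1-\varepsilon)m$ and a bin $v\ne W_a^0$, call $(a,v)$ *open* if the first $k$ steps of $a$ avoid $v$. The number of open pairs has mean
$$\mu\ge\varepsilon m(n-1)(mn)^{\varepsilon-1}\to\infty.$$
The indicators are independent for different balls and negatively correlated for the same ball. So by Chebyshev's inequality, at least $\mu/2$ pairs are open with probability $1-o(1)$.

Condition on one pair $(a,v)$ being open. This only makes the destinations $d_1,\ldots,d_k$ of $a$ uniform on $[n]\setminus\{v\}$. Let $y^j$ now be the load vector of the balls with labels at most $(1-\varepsilon)m$, after the round in which $a$ takes its $j$-th step. Set
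$$\xi_j:=\begin{cases}1+y^j_{d_j}&\text{if }\max y^j\le h,\\1+h&\text{otherwise.}\end{cases}$$
In the first case the next stay of $a$ lasts at least $\xi_j$ rounds, by the tie-breaking rule.

For large $m$, each $\xi_j\in[0,1+h]$ has conditional mean at least $\nu:=(1-2\varepsilon)(m+n)/n$, given the earlier ones. By Lemma A.1,
$$\Pr\Big[\sum_{j\le k}\xi_j\le(1-\varepsilon)k\nu\ \Big|\ (a,v)\text{ open}\Big]\le\exp\Big(-\frac{\varepsilon^2k\nu}{2(1+h)}\Big)=o(1).$$
So the expected number of open pairs with such a small sum is $o(\mu)$. With probability $1-o(1)$, some open pair therefore satisfies
$$\sum_{j\le k}\xi_j>(1-\varepsilon)k\nu\ge(1-5\varepsilon)(m+n)\ln(mn).$$
Its ball takes at least $k+1$ steps by round $\mathcal T$. On the event of Step 1, either $\mathcal T>T_0$, or all $\xi_j$ are given by the first case and $\mathcal T\ge\sum_j\xi_j$. ∎

**Theorem 5.5.** *Consider uniform destinations and FIFO with ties broken by label, where $m\ge n\ge2$ and $m\to\infty$. Then*
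$$t_{\rm trav}(\mathrm{FIFO})=\begin{cases}(1+o(1))\,(m+n)\ln(mn)&\text{if }m=o(n\log n),\\(1+o(1))\,m\log_2(mn)&\text{if }m=\omega(n\log n).\end{cases}$$
*The second case holds for every tie-breaking rule.*

*Proof.* The second case follows from (5.2) and Lemma 5.3. In the first case $n\to\infty$, and Lemma 5.4 with a balanced start gives the lower bound.

For the upper bound we use the convergence lemma of Los and Sauerwald [10, Lemma 4.12]. It states that for $n\le m\le\mathrm{poly}(n)$ and any start, with probability $1-e^{-\Omega(n)}$, one of the first $O(m^2/n)$ rounds has maximum load $O(\frac mn\log m)$. Here $m^2/n=o(m\log m)$ and $\frac mn\log m=o(m)$. Applying Lemma 5.4 from the first such round gives $\mathcal T\le(1+o(1))(m+n)\ln(mn)$ with probability $1-o(1)$. By (5.2), $\mathcal T/(m\log m)$ has a uniformly bounded second moment, so the same bound holds in expectation. ∎

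## 6 Conclusions

We determined, up to a constant factor, the best possible worst-case traversal time of the RBB process for every irreducible reversible chain and all $m\ge n$. We also showed that FIFO and Random can be slower by an unbounded factor. For FIFO with uniform destinations and ties broken by label, we found the leading constant on both sides of $m=\Theta(n\log n)$.

Three questions remain open:

- Can $\log(m/n)$ in Theorem 3.5 be replaced by $\log m$? This matters only when $m=n^{1+o(1)}$ and $t_{\rm cov}=o(t_{\rm hit}\log n)$.
- Is the factor $1/\gamma$ in Theorem 4.2 ever needed? By (5.2), it is not needed for uniform destinations.
- What is the leading constant in Theorem 5.5 when $m=\Theta(n\log n)$?

## A Tools

### A.1 Facts about a Single Walk

We use the following standard results.

- An excursion has expected length $1/\pi(o)$ and visits $w\ne o$ an expected $\pi(w)/\pi(o)$ times [1, Chapter 2].
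- For $u\ne w$, the walk from $u$ hits $w$ before returning to $u$ with probability $1/\big(\pi(u)(H(u,w)+H(w,u))\big)$ [1, Chapter 2].
- The walk observed only in a set of bins is a Markov chain that is reversible with respect to the restriction of $\pi$ [1, Chapters 2 and 3].
- $t_{\rm hit}\le2\max_w\sum_u\pi(u)H(u,w)$ [9, Lemma 10.2].

*Proof of Lemma 2.1.* (a) Symmetry follows from reversibility, and $G(u,w)\le G(w,w)$ from the strong Markov property. For $u\ne o$, the identity is a first-step decomposition. For $u=o$ and $w\ne o$, its left-hand side is $r(w)\pi(w)/\pi(o)=1$. For $u=w=o$, both sides vanish.

(b) Let $w\ne o$. By the second fact, $G(w,w)=\pi_{\max}(H(o,w)+H(w,o))$, and an excursion visits $w$ with probability $1/G(w,w)$. The bounds on $L$ follow, using $H(u,w)\le H(u,o)+H(o,w)$ for the lower one. We take $v$ to maximize $G(v,v)$.

For $n\ge3$, let $Q$ be the walk observed in three bins $o,u,w$, named so that $Q(o,w)\le1/2$. Put $\alpha=Q(u,o)$ and $\beta=Q(u,w)$, so that $0<\alpha+\beta\le1$. By reversibility, $Q(o,u)\le\alpha$. Hence an excursion visits $w$ with probability at most $\frac12+\frac{\alpha\beta}{\alpha+\beta}\le\frac34$, and $L\ge4/3$.

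(c) The process $H(X_j,o)+j-|\{i<j:X_i=o\}|/\pi_{\max}$ is a martingale with bounded increments. Apply optional stopping.

(d) By the last fact, we may choose $w$ with $\sum_u\pi(u)H(u,w)\ge t_{\rm hit}/2$. Let $\rho<1$ be the spectral radius of $P$ restricted to $[n]\setminus\{w\}$. This restriction is self-adjoint in $\ell^2(\pi)$, so a stationary walk avoids $w$ for $t$ steps with probability at most $\rho^t$. Thus $t_{\rm hit}/2\le1/(1-\rho)$, and $\rho\ge1-2/t_{\rm hit}\ge e^{-4/t_{\rm hit}}$.

By the Perron–Frobenius theorem, $\rho$ has a non-negative eigenvector. Let $u$ be a bin where this vector is largest. The walk from $u$ then avoids $w$ for $t$ steps with probability at least $\rho^t$. ∎

### A.2 A Concentration Inequality

**Lemma A.1.** *Let $\xi_1,\ldots,\xi_k\in[0,b]$ satisfy $\mathbf E[\xi_j\mid\xi_1,\ldots,\xi_{j-1}]\ge\nu>0$. For $0<\varepsilon<1$,*
$$\Pr\Big[\sum_j\xi_j\le(1-\varepsilon)k\nu\Big]\le e^{-\varepsilon^2k\nu/(2b)}.$$

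*Proof.* By convexity, the conditional expectation of $e^{-\varepsilon\xi_j/b}$ is at most $\exp(-(1-e^{-\varepsilon})\nu/b)$. Multiply these bounds, apply Markov's inequality, and use $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$. ∎
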